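# The Running Time Exponent of Linear Systems in General Position with Sparse Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of $m$ linear equations in $n$ unknowns with rows in general position still determines its solution when $s\le (m-n)/2$ entries of the right-hand side are corrupted. Random sampling and multiple round Kaczmarz methods find it by avoiding the corrupted rows, and their guarantees require a number of rounds exponential in $sn/m$. We prove that, under the randomized Exponential Time Hypothesis, no algorithm does substantially better. If $sn/m=n^\theta$ with $0<\theta<1$, then time $\exp(O(n^\theta))$ suffices and time $\exp(n^{\theta-\varepsilon})$ does not, even to find $n+1$ consistent equations. The same construction gives the optimal exponent in the tradeoff between time and approximation factor for the minimum distance of linear codes.

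## 1. Introduction

We study overdetermined systems $A\mathbf x=\mathbf b$ with $A\in\mathbb R^{m\times n}$ and $\mathbf b=A\mathbf x^*+\mathbf b_C$. The corruption $\mathbf b_C$ has at most $s$ nonzero entries, of any size, and the goal is to find the *pseudo-solution* $\mathbf x^*$. Faulty sensors, transmission errors and outliers in regression all produce such systems. We assume that $A$ is in *general position*, meaning that any $n$ rows are linearly independent. Then $\mathbf x^*$ is unique whenever $2s\le m-n$, and the remaining question is what it costs to find it.

This is a special case of finding a largest consistent subsystem, or MAX-FS. That problem is hard to approximate [AK95, ABSS97], even when all but a small constant fraction of the equations are consistent [GR09]. Hardt and Moitra [HM13] proposed general position as a way around such results. Their algorithm handles $s<m/(n+1)$ under a genericity condition on the augmented rows.

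Hardness results for related coding and lattice problems have advanced quickly. They include the sparsest vector in a real subspace [BGLR24], decoding below half the minimum distance [KL26], and polynomial gaps for lattice problems, beginning with a construction of OpenAI that is described and extended in [HS26]. See also [Res26] on shortest vectors and minimum distance. As far as we know, none of these determines how the running time depends on the number of corruptions.

The known methods for arbitrary matrices rely on not meeting a corrupted row. Sampling $n$ rows and solving them [Pra62, FB81] succeeds with probability about $(1-s/m)^n$. Haddock and Needell [HN19] instead run rounds of the randomized Kaczmarz iteration [SV09]. For unit rows, they show that a round of $k^*$ projections exposes the corrupted equations with probability at least
$$(1-\delta)\Big(1-\frac sm\Big)^{k^*}.\tag{1}$$
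Up to a logarithmic factor, $k^*$ is $(m-s)/\sigma_{\min}^2(A_*)\ge n$, where $A_*$ consists of the uncorrupted rows.

Their experiments are far better than (1), and for random matrices a constant fraction of corruptions can indeed be corrected efficiently [CT05, HNRS22]. We ask whether, for general matrices, the exponent $sn/m$ belongs to these methods or to the problem.

### 1.1. Contribution

We show that it belongs to the problem, at every polynomial corruption level and for arbitrarily overdetermined systems of polynomial size. The lower bound matches random sampling up to a factor $n^\varepsilon$ in the exponent.

NP-hardness alone cannot give this, because a reduction may lose an arbitrary polynomial. We must encode a formula with $N$ clauses so that $sn/m$ is nearly $N$, while $s/m$ is any prescribed negative power of $N$ and the rows are in general position. Our main tool is a compression lemma. It turns a succinctly described system with exponentially many unknowns into an explicit one with $K^{1+\gamma}$ unknowns, without creating new $K$-sparse solutions.

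Several ingredients are borrowed.

- Signed assignments with consistent marginals are the super-assignments of [DKRS03].
- Lemma 1 is a variant of the expansion theorem of Kalev and Ta-Shma [KT22], which builds on [GUV09]. Our use of Wronskians follows [GK16].
- The agreement argument for tensors is adapted from [BS06].
- The routing, arithmetization and recursive shortening of labels come from probabilistically checkable proofs [PS94, AS98, BS08].

### 1.2. Notation

We write $\|\cdot\|_0$ for the number of nonzero entries and $[D]=\{1,\dots,D\}$. Inputs are rational, and running times omit factors polynomial in the input length. We use the Exponential Time Hypothesis (ETH) in the form that 3SAT with $N$ clauses cannot be decided in time $2^{o(N)}$ [IPZ01]. Randomized ETH says the same of bounded-error randomized algorithms.

A *measure* $\mu$ on a finite set is a function into a field $\mathbb K$, which is arbitrary unless specified. Its *atoms* are the points where it is nonzero, and $|\mu|$ is their number. Its *image* $\pi_*\mu$ under a map $\pi$ is obtained by summing over fibers.

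The *loss* of a set $\mathcal X$ under $\pi$ is $|\mathcal X|-|\pi(\mathcal X)|$. A point of $\mathcal X$ is *isolated* if no other point of $\mathcal X$ has the same image. The number of points that are not isolated is at most twice the loss. An isolated atom of $\mu$ maps to an atom of $\pi_*\mu$.

We let $\mathbb F=\mathbb F_p$ be a prime field, unrelated to $\mathbb K$. The *$a$-jet* of a polynomial $f$ at $y$ is $(f(y),f'(y),\dots,f^{(a-1)}(y))$.

## 2. A sparse-measure approach to lower bounds for corrupted systems

We first recall the method to be matched.

> **Method 1 (Random sampling [Pra62, FB81]).** Solve $n$ randomly chosen equations. Return the solution if it satisfies at least $m-s$ equations, and otherwise repeat.

Suppose $A$ is in general position, $m\ge2n$ and $s\le m/4$. Any $\mathbf x\ne\mathbf x^*$ satisfies at most $n-1+s<m-s$ equations. A round therefore returns only $\mathbf x^*$, and it does so with probability at least $(1-2s/m)^n\ge e^{-4sn/m}$.

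Our hard systems come from networks. A *network* is a finite directed multigraph. Each node $v$ has a finite set $V_v$ of *labels*, some of which are *allowed*. Each arrow $v\to w$ carries a map $\pi:V_v\to V_w$. A *section* is a family of measures $\mu_v$, supported on allowed labels, such that $\pi_*\mu_v=\mu_w$ for every arrow. Its *weight* is $\sum_v|\mu_v|$. Thus the sections form the kernel of an integer matrix, and the weight is the number of nonzero entries.

In a *circuit network*, the label sets have the form $\{0,1\}^k$, and the maps and allowed sets are given by Boolean circuits. Its *size* is the total number of nodes, arrows, label bits and gates.

A network $\mathcal N'$ is a *$K$-refinement* of $\mathcal N$ if each node $u$ of $\mathcal N'$ comes with a node $v(u)$ of $\mathcal N$ and a map $\rho_u:V_{v(u)}\to V_u$ such that, over every $\mathbb K$:

1. the images under the $\rho_u$ of any section of $\mathcal N$ form a section of $\mathcal N'$;
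2. every section of $\mathcal N'$ of weight at most $K$ arises in this way from a section of $\mathcal N$ of no larger weight.

This relation is transitive.

The idea behind our refinements is that a sparse set suffers few collisions under most members of a suitable family of projections. The atoms of consistent sparse measures can then be matched with one another and assembled into points of the original space. The following definition lists what this requires.

A *$K$-splitting* of a finite vector space $V$ consists of three equally long lists of subspaces $(L_\sigma)_{\sigma\in Y_i}$, $i=1,2,3$, called *classes*, with two properties.

- **(E) Expansion.** Let $\mathcal X\subseteq V/L_\sigma$ have at most $K$ points. For uniformly random $\tau,\upsilon$ from the other two classes, the expected loss of $\mathcal X$ modulo $L_\sigma+L_\tau+L_\upsilon$ is at most $10^{-4}|\mathcal X|$.
- **(A) Agreement.** Suppose cosets $x_\sigma\in V/L_\sigma$ are given for some indices. Suppose that for at least 99% of the triples in $Y_1\times Y_2\times Y_3$, the three cosets are given and pairwise intersect. Then some $z\in V$ lies in $x_\sigma$ for more than half of all indices $\sigma$.

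Finally, we pass from a kernel to a corrupted system as follows.

> **Method 2 (Mixing).** The input is a matrix $H$ with $T$ columns, a functional $\lambda$ that is nonzero on $\ker H$, an integer $K_0$, and a function $m(\cdot)$.
>
> 1. Let the columns of $B\in\mathbb Q^{T\times n}$ be a basis of $\ker H\cap\ker\lambda$. Choose $\mathbf c\in\ker H$ with $\lambda(\mathbf c)=1$.
> 2. Set $m=m(n)$ and $\nu=\lceil (T/K_0)\ln(200m(T+1))\rceil$.
> 3. Form each row of $\Gamma\in\mathbb Z^{m\times T}$ as a combination of $\nu$ uniformly random coordinate vectors, with coefficients uniform in $\{1,\dots,100(n+1)2^m\}$. All choices are independent.
> 4. Return $A=\Gamma B$ and $\mathbf b=\Gamma\mathbf c$.

### 2.1. Main Results

Lemma 1 bounds collisions between jets. Lemma 2 assembles sparse measures along a splitting, and Lemma 3 supplies two splittings. Lemma 4 iterates them to compress a network. Theorem 1 applies this to a formula, and Theorem 2 is the lower bound. All proofs are in the appendix.

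Call a triple $(a,h,d)$ of positive integers *$K$-admissible* if $d\le p$, $2\le h\le p$ and $h^{a-1}>Kad$.

**Lemma 1.** *Let $(a,h,d)$ be $K$-admissible. Let $\mathcal X$ be a set of at most $K$ polynomials of degree less than $d$, with coefficients in a finite-dimensional $\mathbb F$-space. Then the losses of $\mathcal X$ under the $a$-jet maps at the points $y\in\mathbb F$ sum to at most $ahd\,|\mathcal X|$.*

**Lemma 2.** *Given a $K$-splitting of $V$, let $\mu_\sigma$ be measures on the spaces $V/L_\sigma$ with $W\le K$ atoms in total. Suppose $\mu_\sigma$ and $\mu_\tau$ have the same image modulo $L_\sigma+L_\tau$ whenever $\sigma,\tau$ lie in different classes. Then all the $\mu_\sigma$ are images of one measure on $V$ with at most $W$ atoms.*

**Lemma 3.** *Let $(a,h,d)$ be $K$-admissible and let $|Y_1|=|Y_2|=|Y_3|$. Suppose each index $\sigma$ has a point $y(\sigma)\in\mathbb F$. Suppose that for $\sigma$ uniform in $Y_i$, the point $y(\sigma)$ is uniform on a set $\Lambda_i$ with $|\Lambda_i|\ge2\cdot10^4ahd$. Then each of the following is a $K$-splitting.*

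*(a) $V=U\otimes U\otimes U\otimes E$, where $U$ is the space of polynomials of degree less than $d$ and $E$ is any finite-dimensional space. For $\sigma\in Y_i$, the subspace $L_\sigma$ is obtained by replacing the $i$th factor with a subspace $N_\sigma$ whose members are divisible by $(X-y(\sigma))^a$.*

*(b) $V$ is the space of polynomials of degree less than $\ell$, where $d=\ell^2$ and $a=\ell-3t$, and the $\Lambda_i$ are disjoint. The members of $L_\sigma$ are divisible by $(X-y(\sigma))^{\ell-t}$.*

*Both also have the following property.*

- **(S) Separation.** *For every nonempty $\mathcal X\subseteq V$ with at most $K$ points, there is $y\in\Lambda_1$ such that $\mathcal X$ has loss less than $|\mathcal X|/2$ modulo every $L_\sigma$ with $\sigma\in Y_1$ and $y(\sigma)=y$.*

Splitting (a) shortens long labels quickly. Splitting (b) is slower, but it continues to work until there are barely more than $K$ labels.

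**Lemma 4.** *For every $\gamma>0$ there is $\gamma'>0$ such that the following holds for all large $K$. From a circuit network $\mathcal N$ of size at most $K^{\gamma'}$, one can compute in time polynomial in $K$ a $K$-refinement with at most $K^\gamma$ nodes and arrows and at most $K^{1+\gamma}$ labels per node. Moreover, for each node $v$ of $\mathcal N$ with at most $K$ labels, some $\rho_u$ with $v(u)=v$ is injective.*

Here only the description of $\mathcal N$ must be small. A section can have many atoms, so it can hold an assignment much longer than that description. The last sentence of the lemma will let us insert the formula after compressing.

**Theorem 1.** *Fix $r,\eta>0$. A deterministic polynomial-time algorithm maps each 3CNF formula with $N$ clauses, $N$ large, to an integer matrix $H$ with at most $N^{1+r+\eta}$ columns and an integer functional $\lambda$, with the following properties.*

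1. *Each satisfying assignment $w$ has an integer vector $\mathbf e(w)\in\ker H$ with $\lambda(\mathbf e(w))=1$ and $\|\mathbf e(w)\|_0\le N^{1+\eta}$.*
2. *Over every field, each vector of $\ker H$ with at most $N^{1+r}$ nonzero entries is a linear combination of the $\mathbf e(w)$.*

**Theorem 2.** *Assume randomized ETH. Fix $0<\varepsilon<\theta<1$ and an integer polynomial $m(n)\ge2n$. Consider systems $A\mathbf x=\mathbf b$ with $m=m(n)$ equations, $n$ unknowns, and $A$ in general position. No bounded-error randomized algorithm running in time $\exp(n^{\theta-\varepsilon})$ distinguishes the following cases:*

*(i) $\mathbf b=A\mathbf x^*+\mathbf b_C$ with $\|\mathbf b_C\|_0\le m\,n^{\theta-1}$;*

*(ii) no $n+1$ of the equations are consistent.*

*In particular, no such algorithm finds $\mathbf x^*$ in case (i).*

Method 1 solves case (i) in expected time $\exp(O(n^\theta))$, so the exponent $\theta$ is exact. Case (ii) cannot be strengthened, since any $n$ of the equations are consistent.

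## 3. Comparison to Existing Methods

### 3.1. Detection and removal

The methods of [HN19] discard up to $m-n$ rows in the hope of discarding every corrupted one. In general position, any such set of rows reveals $\mathbf x^*$, and the answer can be checked. By repetition, Theorem 2 shows that no polynomial-time procedure produces such a set with probability $\exp(-n^{\theta-\varepsilon})$ on all systems of type (i). This covers adaptive removal, quantile rules and polynomial-time convex relaxations. Under randomized ETH, a polynomial improvement of the exponent $sn/m$ must therefore use more about $A$ than general position.

### 3.2. High-breakdown regression

Let $\hat{\mathbf x}(A,\mathbf b)$ be a regression and scale equivariant estimator, so that
$$\hat{\mathbf x}(A,A\mathbf x^*+t\mathbf b_C)=\mathbf x^*+t\,\hat{\mathbf x}(A,\mathbf b_C).$$
If it stays bounded under $s$ corruptions, then $\hat{\mathbf x}(A,\mathbf b_C)=0$, and it returns $\mathbf x^*$. This is the exact fit property [RL87]. Hence, under randomized ETH, an equivariant estimator that resists a fraction $n^{\theta-1}$ of outliers on all designs in general position cannot be computed in time $\exp(n^{\theta-\varepsilon})$.

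### 3.3. Approximating minimum distance

Let $H$ have $T$ columns, over $\mathbb Q$ or a fixed finite field, and fix $0<\alpha<1$. The sparsest nonzero vector of $\ker H$ can be approximated within a factor $T^\alpha$ in time $\exp(O(T^{1-\alpha}))$. One groups the coordinates into blocks of size at most $T^\alpha$ and tries every union of blocks as a support; compare [BK02].

*Under ETH, no deterministic algorithm achieves this factor in time $\exp(T^{1-\alpha-\varepsilon})$.* To see this, take $\varepsilon<1-\alpha$ and apply Theorem 1 with $1/(1+r)=1-\alpha-\varepsilon/2$ and $\eta=\varepsilon/8$. The gap between satisfiable and unsatisfiable formulas is at least $N^{r-\eta}>T^\alpha$, while $T^{1-\alpha-\varepsilon}=o(N)$.

## 4. Conclusion

Under randomized ETH, the cost of solving a corrupted system in general position is exponential in $sn/m$, up to a factor $n^\varepsilon$ in the exponent. Two questions remain open here. We do not know whether the factor $n^\varepsilon$ can be removed, which would place the limit of polynomial time exactly at $s=\Theta(m\log n/n)$. We also do not control $\sigma_{\min}(A_*)$ in the hard systems, so we make no claim about how (1) depends on conditioning.

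## Appendix A. Proofs of Main Results

### Proof of Lemma 1

Identify the coefficient space with an extension field of $\mathbb F$, and assume $\mathcal X\neq\emptyset$. Consider polynomials $\Psi(Z_0,\dots,Z_{a-1})$ over this field with individual degrees less than $h$. They form a space of dimension $h^a>Kahd$. For each $f\in\mathcal X$, the identity
$$\Psi(f,f',\dots,f^{(a-1)})=0$$
imposes at most $ahd$ linear conditions. So some nonzero $\Psi$ satisfies all these identities. Take one of least total degree.

This $\Psi$ is not constant. Let $Z_k$ be the last variable occurring in it. Since $h\le p$, we have $\partial_k\Psi\ne0$. By minimality, $S=(\partial_k\Psi)(f,\dots,f^{(a-1)})$ is a nonzero polynomial for some $f\in\mathcal X$. It has at most $ahd$ roots.

Suppose $S(y)\ne0$ and another $g\in\mathcal X$ has the same $a$-jet as $f$ at $y$. Then $u=g-f$ vanishes at $y$ to an order $e$ with $k<a\le e<p$. Subtracting the identities for $f$ and $g$ gives
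$$0=S\,u^{(k)}+\sum_{i<k}(\partial_i\Psi)(f,\dots,f^{(a-1)})\,u^{(i)}+\big(\text{terms at least quadratic in }u,\dots,u^{(k)}\big).$$
The first term vanishes at $y$ to order exactly $e-k\ge1$, and every other term vanishes to higher order. This is impossible.

Thus $f$ is isolated at all but at most $ahd$ points $y$. Removing $f$ lowers the total loss by at most $ahd$, and induction on $|\mathcal X|$ finishes the proof. ∎

### Proof of Lemma 2

Assume $W>0$. Let $Y$ be the common length of the classes and $W_i$ the number of atoms in class $i$. By symmetry assume that $W_3$ is the largest. We view atoms as cosets in $V$.

For a triple $(\sigma,\tau,\upsilon)\in Y_1\times Y_2\times Y_3$, the three measures give the same total mass to each coset $C$ of $L_\sigma+L_\tau+L_\upsilon$. Call the atoms inside $C$ *regular* for the triple if $C$ contains exactly one atom of each measure. These three atoms have equal masses. They pairwise intersect, by the hypothesis on pairs. Each is the only atom of its measure that meets either of the others.

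If $C$ contains irregular atoms, equality of masses forces some measure to have at least two atoms in $C$. Let $j\ge2$ be the largest of the three counts. Then $C$ contains at most $3j\le6(j-1)$ atoms and accounts for a loss of at least $j-1$. By (E), a random triple has at most $6\cdot10^{-4}W/Y$ irregular atoms on average.

Choose $\sigma_0,\sigma\in Y_1$, $\tau_0,\tau\in Y_2$ and $\upsilon\in Y_3$ independently and uniformly. Count the atoms of $\mu_\upsilon$ that are regular for all four triples in $\{\sigma_0,\sigma\}\times\{\tau_0,\tau\}\times\{\upsilon\}$. The expected count is at least
$$\frac{W_3-24\cdot10^{-4}W}{Y}>0.99\,\frac{W_3}{Y}\ge0.99\,\mathbb E|\mu_{\sigma_0}|.$$
Each counted atom meets exactly one atom of $\mu_{\sigma_0}$, and distinct counted atoms meet distinct ones. So we can fix $\sigma_0$, $\tau_0$ and an atom $x_0$ of $\mu_{\sigma_0}$ that meets a counted atom for at least 99% of the triples $(\sigma,\tau,\upsilon)$. Let $c$ be the mass of $x_0$.

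For $\tau\in Y_2\cup Y_3$, let $x_\tau$ be the atom of $\mu_\tau$ meeting $x_0$. For $\sigma\in Y_1$, let $x_\sigma$ be the atom of $\mu_\sigma$ meeting $x_{\tau_0}$. In both cases we leave it undefined unless it exists, is unique and has mass $c$. For each of the triples above, regularity shows that $x_\sigma,x_\tau,x_\upsilon$ are defined and pairwise intersect.

By (A), some $z$ lies in $x_\sigma$ for more than half of all indices. Subtract the image of $c\delta_z$ from every $\mu_\sigma$. This preserves the hypothesis on pairs. It removes an atom from more than half of the measures and adds at most one atom to each of the rest. So $W$ decreases, and we conclude by induction. ∎

### Proof of Lemma 3

In both cases, elements congruent modulo $L_\sigma$ have the same $a$-jet at $y(\sigma)$, taken in the relevant variable in case (a). So (S) follows from Lemma 1.

**(a)** Reduce $\mathcal X$ first modulo $L_\tau$ and then modulo $L_\upsilon$, each time treating the other tensor factors as coefficients. By Lemma 1, each step has expected loss at most $\frac12 10^{-4}|\mathcal X|$. This proves (E).

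For (A), note that any third of a class involves at least $d$ distinct points $y(\sigma)$, so the corresponding $N_\sigma$ have zero intersection. Call $\sigma\in Y_1\cup Y_2$ *popular* if $x_\sigma$ meets $x_\upsilon$ for at least two thirds of the $\upsilon\in Y_3$. At least 97% of each of $Y_1$ and $Y_2$ is popular.

If $\sigma\in Y_1$ and $\tau\in Y_2$ are popular, then $x_\sigma$ and $x_\tau$ agree modulo $L_\sigma+L_\tau+L_\upsilon$ for at least a third of the $\upsilon$. Hence they agree modulo $L_\sigma+L_\tau$.

The map $U\to\bigoplus U/N_\sigma$, with the sum over popular $\sigma\in Y_1$, is injective. Apply a left inverse of it, in the first tensor factor, to the family $(x_\sigma)$. Call the result $z\in V$. This operation commutes with reduction in the second factor, so $z\in x_\tau$ for every popular $\tau\in Y_2$. For popular $\sigma\in Y_1$, the point $z$ then agrees with $x_\sigma$ modulo $L_\sigma+L_\tau$ for all popular $\tau$, so $z\in x_\sigma$. These indices are more than half of the total.

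**(b)** Polynomials of degree less than $\ell\le p$ are linearly independent exactly when their Wronskian is nonzero. Indeed, for a basis with distinct degrees, the top coefficient of the Wronskian is a nonzero multiple of the Vandermonde determinant of the degrees.

Let $L\subseteq V$ have a basis $g_1,\dots,g_k$ with $k\le2t$. The map $f\mapsto\operatorname{Wr}(g_1,\dots,g_k,f)$ embeds $V/L$ in the polynomials of degree less than $\ell^2$. It sends $L_\tau$ to polynomials vanishing at $y(\tau)$ to order at least $\ell-t-k\ge a$. Each $L_\sigma$ has dimension at most $t$. So we may apply Lemma 1 with $L=L_\sigma$ and then with $L=L_\sigma+L_\tau$, which proves (E).

Subspaces attached to two distinct points intersect trivially, because $2(\ell-t)\ge\ell$. Subspaces attached to three distinct points are independent. To see this, let $f_1+f_2+f_3=0$ with one summand from each. Then $f_1f_2'-f_1'f_2$ has degree at most $2\ell-3$ and at least $3(\ell-t-1)>2\ell-3$ roots with multiplicity. So $f_1,f_2$ are dependent, which forces all three to vanish.

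It follows that three pairwise intersecting cosets from different classes have a common point. After a translation, the first two are $L_\sigma$ and $L_\tau$. The third contains some $u_1\in L_\sigma$ and $u_2\in L_\tau$, and $u_1-u_2\in L_\upsilon$ gives $u_1=0$.

In the setting of (A), at least 97% of the pairs $(\sigma,\tau)\in Y_1\times Y_2$ therefore determine a point $x_\sigma\cap x_\tau$ lying in $x_\upsilon$ for at least two thirds of the $\upsilon$. Any two of these points lie together in $x_\upsilon$ for a third of the $\upsilon$. Those indices include two with distinct $y(\upsilon)$, so the points coincide. The common point lies in $x_\sigma$ for at least 97% of $Y_1\cup Y_2$. ∎

### Proof of Lemma 4

Fix an integer $q\ge20$, large in terms of $\gamma$. Let $p$ be the least prime with $p^{q^2-4q-1}\ge K$, and put $\widehat K=p^{q^2-4q}\ge pK$.

Call a network *linear* if its label sets are $\mathbb F$-spaces, its arrows are linear, and its allowed labels are specified by *marks*. A mark requires the values of four linear forms to lie in a given subset of $\mathbb F^4$. The *width* is the largest dimension of a label space. The *size* counts nodes, arrows and marks.

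**Step 1: passing to a linear network.** Embed $\{0,1\}^k$ in $\mathbb F^k$, using marks. For each circuit, add a node whose coordinates are its inputs and gates, with marks requiring a correct computation. Join this node by coordinate projections to the input node and to the output node. For a circuit defining an allowed set, mark its output gate in place of the second arrow. The input determines the computation, so this is a refinement.

For each original node with at most $K$ labels, add in the same way an injective base-$p$ encoding into a node $\mathbb F^k$ with $p^k\le\widehat K$. The resulting linear network has size and width at most $K^{2\gamma'}$.

**Step 2: one round.** Suppose the width is at most $\ell$. We first make three changes, each of which is plainly a refinement.

- Pad every label space to $V=\mathbb F^\ell$, marking the new coordinates to be zero.
- Move each mark to a new node, reached by an invertible arrow, so that it involves only four coordinates.
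- By Gaussian elimination, subdivide each arrow into $O(\ell^2)$ arrows of the form $x\mapsto x+x_ju$, with $j\in[\ell]$ and $u\in V$. These maps may be singular.

Now take a $\widehat K$-splitting of $V$ from Lemma 3 with indices $\sigma=(y,J)\in\Lambda_i\times[\ell]^4$. We require that for $\sigma\in Y_1$, the coordinates listed in $J$ vanish on $L_\sigma$. Build a new network as follows.

- Replace each node $v$ by nodes $(v,\sigma)$ with label spaces $V/L_\sigma$. For $\sigma,\tau$ in different classes, add a node with label space $V/(L_\sigma+L_\tau)$ and the two quotient arrows into it.
- An arrow $v\to w$ given by $x\mapsto x+x_ju$ fixes $L_\sigma$ pointwise for $\sigma=(y,(j,j,j,j))\in Y_1$. Replace it by the induced arrows $(v,\sigma)\to(w,\sigma)$ for all these $\sigma$.
- Copy a mark on the coordinates $J$ of $v$ to all nodes $(v,\sigma)$ with $\sigma=(y,J)\in Y_1$.

Old sections induce new ones. Conversely, take a new section of weight at most $K$. By Lemma 2 it consists of images of measures $\mu_v$ of no larger total weight.

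For an arrow $\pi:v\to w$, the measure $\pi_*\mu_v-\mu_w$ has at most $2K\le\widehat K$ atoms, and its image vanishes for every $\sigma$ used for that arrow. If it were nonzero, (S) would isolate one of its atoms for some such $\sigma$. So it is zero. The same argument applies to the restriction of $\mu_v$ to the labels violating a mark. Hence the round is a $K$-refinement.

The round multiplies the size by at most $\ell^{O(1)}|\Lambda_1|^2$, with an absolute exponent. Also, by (S), any subspace of $V$ with at most $\widehat K$ elements maps injectively into some $V/L_\sigma$, since a linear map with nonzero kernel loses at least half of a subspace. Applied in every round to the nodes $\mathbb F^k$ of Step 1, this gives the last claim of the lemma.

**Step 3: long labels.** Let $a_0=\lceil\log_2(p\widehat K)\rceil+1=O(\log p)$. While the width $\ell$ exceeds $a_0^{13}$, pad it to $d^3$ with $d=\lceil\ell^{1/3}\rceil$. Use Lemma 3(a) with $E=\mathbb F$, $a=a_0$, $h=2$ and $|\Lambda_i|=4\cdot10^4a_0d$.

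Coordinates are the coefficients of monomials in three variables. Let $N_{(y,J)}$ consist of the multiples of $(X-y)^{a_0}$ whose coefficients vanish at the first exponents of the four monomials in $J$. The new width is at most $(a_0+4)d^2\le\ell^{3/4}$.

Each round multiplies the size by $\ell^{O(1)}$, and $\log\ell$ decreases geometrically. So the size after these rounds is $K^{O(\gamma')}$. We take $\gamma'$ so small that this is at most $p$, and that $|\Lambda_i|\le p$ in every round. The latter also makes $(a_0,2,d)$ $\widehat K$-admissible.

**Step 4: short labels.** The width is now at most $a_0^{13}$. While $\ell>q^2$, use Lemma 3(b) with
$$t=\lfloor\ell/q\rfloor+5,\qquad a=\ell-3t,\qquad h=\big\lceil(p\widehat K)^{1/(a-1)}\big\rceil,\qquad|\Lambda_i|=2\cdot10^4ah\ell^2.$$
Let $L_{(y,J)}$ consist of the multiples of $(X-y)^{\ell-t}$ whose coefficients in $J$ vanish.

We have $a-1\ge\max(q^2-4q+4,\ \ell/2)$. Therefore
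$$h\le2p^{1-1/q^2}\qquad\text{and}\qquad h\le2p^{2q^2/\ell}.$$
Since $\ell$ is polylogarithmic in $p$, the first bound shows that the parameters are $\widehat K$-admissible and that three disjoint sets $\Lambda_i$ fit in $\mathbb F$.

The new width is at most $\ell-t+4\le(1-1/q)\ell$. So there are $O(\log\log p)$ rounds, and over these rounds $\sum1/\ell\le1/q$. By the second bound on $h$, together they multiply the size by at most
$$\prod\ell^{O(1)}h^2\le p^{4q+o(1)}.$$

The final network has size at most $p^{4q+1+o(1)}$ and at most $p^{q^2}$ labels per node. For large $q$ these are at most $K^\gamma$ and $K^{1+\gamma}$. Every step is explicit and takes time polynomial in $K$. ∎

### Proof of Theorem 1

**Parameters.** Fix $0<\gamma<1/10$, small in terms of $r$ and $\eta$, and take $\gamma'$ from Lemma 4. Put
$$K_0=\lfloor N^{1+r}\rfloor,\qquad K=\lceil K_0^{1+3\gamma}\rceil.$$
Let $p$ be a prime in $[N^\kappa,2N^\kappa]$, where $\kappa>0$ is small in terms of $\gamma$ and $\gamma'$. This prime is unrelated to the one inside Lemma 4. Fix $D\ge3$ with $N^{3/D}\le p^\gamma$. Let $d$ be the least multiple of 3 with $d^D\ge3N$, and let $\Omega=\{1,\dots,d\}\subset\mathbb F$.

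**Step 1: polynomial identities.** Repeat clauses until there are $d^D/3$ of them. Index the literal occurrences by $\Omega^D$, placing the three occurrences in each clause on a line in direction 1. Let $\tau$ be a permutation of $\Omega^D$ whose cycles are the sets of occurrences of the variables.

We can write $\tau=\tau_1\circ\dots\circ\tau_{2D-1}$, where each $\tau_k$ changes only one fixed coordinate. This is Beneš routing [Ben65]. By edge-coloring a regular bipartite multigraph, a permutation of $\Omega\times\Omega^{D-1}$ factors into three that change only the first, second and first component respectively, and one recurses on the middle factor.

Satisfying assignments now correspond bijectively to functions $f_0,\dots,f_{2D-1}:\Omega^D\to\mathbb F$ with
$$f_0(f_0-1)=0,\qquad f_k=f_{k-1}\circ\tau_k,\qquad f_{2D-1}=f_0,\qquad\prod_{j=1}^3\big(f_0(x^{(j)})-\beta_j(x)\big)=0.$$
Here $x^{(1)},x^{(2)},x^{(3)}$ are the positions of the clause containing $x$, and $\beta_j(x)$ is the value falsifying its $j$th literal.

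Each of these conditions has a direction $i$ and can be written as $G_1G_2G_3=0$ on $\Omega^D$, where each factor has the form
$$G(x)=c(x)+\sum_k\sum_{z\in\Omega}c_{k,z}(x)\,f_k(x_1,\dots,x_{i-1},z,x_{i+1},\dots,x_D).$$
The *coefficients* $c$ and $c_{k,z}$ are determined by the formula. Extend them and the $f_k$ to polynomials of individual degree less than $d$, and put $Z(X)=\prod_{z\in\Omega}(X-z)$. Successive division by $Z(X_1),\dots,Z(X_D)$ shows that the condition is equivalent to an identity
$$G_1G_2G_3=\sum_{j=1}^DZ(X_j)\,Q_j,\tag{2}$$
where the $Q_j$ have individual degrees less than $6d$. The $Q_j$ are unique if we require $\deg_{X_l}Q_j<d$ for $l<j$.

Let $\mathcal G$ be the space of tuples of polynomials of individual degree less than $6d$, with one component for each $f_k$, each quotient and each coefficient. There are $O(d)$ components. Call a tuple *valid* if it meets two kinds of requirements.

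- *Universal requirements:* the identities (2), formed from the tuple's own components, and the degree bounds on the $f_k$ and $Q_j$.
- *Instance requirements:* each coefficient component equals the polynomial prescribed by the formula.

Valid tuples correspond bijectively to satisfying assignments.

Every requirement says that some polynomial of individual degree at most $36d$, computed from the tuple, is zero. For a degree bound, we take one requirement for the coefficient of each excluded power of $X_l$. The value of such a polynomial at $x$ is determined by $x$ and the restriction of the tuple to the line through $x$ in one fixed direction.

**Step 2: the network.** Let $a=\lceil\log_2^2N\rceil$, and fix $\Lambda\subset\mathbb F$ of size $M=a^2d$. Then $M^D=N^{1+o(1)}$. For large $N$, the triple $(a,2,6d)$ is admissible for any fixed polynomial bound in $N$.

A *face* $\phi$ of $\Lambda^D$ fixes some coordinates and leaves the others free. Let $V_\phi$ be the quotient of $\mathcal G$ obtained by taking the $a$-jet at the fixed value in each fixed variable. By Lemma 1, fixing one more coordinate at a random point of $\Lambda$ loses on average at most a fraction $12/a$ of any set of polynomial size.

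For each $S\subseteq[D]$ with $|S|\le2$, create one node. Its labels are the pairs $(x,\omega)$, where $x\in\Lambda^D$ and $\omega\in V_\phi$ for the face $\phi$ through $x$ with free directions $S$. For each $i\in S$, add two arrows:

- a loop that advances $x_i$ cyclically in $\Lambda$ and keeps $\omega$;
- an arrow to $S\setminus\{i\}$ that keeps $x$ and restricts $\omega$.

At the node $\{i\}$, allow the labels for which all universal requirements with direction $i$ hold at $x$.

Next we add nodes for the instance requirements. Put $R=2K_0/M^D$ and $h=\lceil p^{1-\gamma}\rceil$. Let $a'=O(1)$ be the least integer with $h^{a'-2}\ge R$. At the node $\emptyset$, the vector $\omega$ has $N^{1/D+o(1)}\le p^{\gamma/2}$ entries. Regard it as the coefficient list of a polynomial, and let $\psi_y(\omega)$ be its $a'$-jet at $y\in\mathbb F$. By Lemma 1, a set of at most $R$ such vectors loses on average a fraction $O(p^{-\gamma/2})$ under $\psi_y$. Hence
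$$\text{every nonzero measure with at most $R$ atoms has a nonzero image under some }\psi_y.\tag{3}$$

For each coefficient component $c$ and each $y\in\mathbb F$, add a *probe* node. It receives from $\emptyset$ the arrow
$$(x,\omega)\mapsto(x,\ \omega_c,\ \psi_y(\omega)),$$
where $\omega_c$ is the value of that component at $x$. For small $\kappa$, the number of labels of a probe is
$$M^Dp^{a'+1}\le p^4M^DR^{1+2\gamma}\le p^4(2K_0)^{1+2\gamma}\le K/2.$$

Encode all labels in binary, using as few bits as possible for the probes, and disallow unused strings. This gives a circuit network $\mathcal N$ that depends on the formula only through $N$. It has at most $p^2$ nodes, and its labels consist of at most $p$ field elements. Its size is $p^{O(1)}$ with an absolute exponent, hence at most $K^{\gamma'}$ for small $\kappa$.

Apply Lemma 4 to obtain $\mathcal N^*$. Every probe maps injectively into some node of $\mathcal N^*$. At that node, disallow the image of each probe label whose second entry differs from the value prescribed by the formula at $x$. Let $H$ be the matrix defining the sections of the resulting network. It has at most $K^{1+2\gamma}\le N^{1+r+\eta}$ columns. Fix one probe and one point $x^0\in\Lambda^D$, and let $\lambda$ sum the entries that represent labels of this probe with $x=x^0$.

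A valid tuple gives a section of $\mathcal N$ in which every node has one atom of mass 1 for each $x\in\Lambda^D$. Let $\mathbf e(w)$ be its image, where $w$ is the corresponding assignment. Then $\mathbf e(w)\in\ker H$, $\lambda(\mathbf e(w))=1$, and $\|\mathbf e(w)\|_0\le K^\gamma M^D\le N^{1+\eta}$. This proves the first claim.

**Step 3: assembling a sparse kernel vector.** Let $\mathbf u\in\ker H$ have at most $K_0$ nonzero entries. By Lemma 4, it is the image of a section of $\mathcal N$ of weight at most $K_0$. Slice the measure at each node $S$ according to $x$. Because of the loops, each slice depends only on the face. We obtain measures $\mu_\phi$ on all faces of dimension at most 2, compatible with restriction.

Suppose we have compatible measures on all faces of dimension at most $k$, where $2\le k<D$, each with at most $(3M)^kK_0$ atoms. Given a face $\phi$ of dimension $k+1$, choose three of its free directions. By Lemma 3(a), the $3M$ facets that fix one of these directions define a splitting of $V_\phi$. By Lemma 2, their measures are images of a measure $\mu_\phi$ with at most $(3M)^{k+1}K_0$ atoms.

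Let $\phi'$ be any other facet of $\phi$. The image of $\mu_\phi$ in $V_{\phi'}$ and the measure $\mu_{\phi'}$ agree once we fix the first chosen direction at any point of $\Lambda$. Their difference has polynomially many atoms, so it vanishes by Lemma 1.

By induction, all the $\mu_\phi$ are images of one measure $\mu$ on $\mathcal G$ with polynomially many atoms. At a random point of $\Lambda^D$, all but an expected fraction $24D/a=o(1)$ of its atoms are isolated. The node $\emptyset$ therefore carries at least $M^D|\mu|/2$ atoms. This gives the sharper bound
$$|\mu|\le 2K_0/M^D=R.$$

**Step 4: every atom is valid.** Let $\mu'$ be the restriction of $\mu$ to invalid tuples. Valid tuples produce only allowed labels. So the section induced by $\mu'$ also vanishes on all disallowed labels, including those disallowed at the probes.

Suppose $\mu'\ne0$. Choose a random atom of $\mu'$, a requirement that it fails, and a random $x\in\Lambda^D$. With probability $1-o(1)$, the atom is isolated at $x$ among the atoms of $\mu'$, and hence on every line through $x$. By the Schwartz–Zippel lemma, the requirement fails at $x$ with probability at least $1-36dD/M=1-o(1)$. Fix a choice for which both hold.

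If the requirement is universal, we obtain a disallowed atom at some node $\{i\}$, a contradiction.

Otherwise the image of $\mu'$ at $x$ has an atom with a wrong value $\omega_c$. Restrict that image to the labels with this value. The restriction is nonzero and has at most $R$ atoms. By (3), it produces a disallowed atom at some probe, again a contradiction.

So $\mu$ is supported on valid tuples, and $\mathbf u$ is the corresponding combination of the $\mathbf e(w)$. ∎

### Proof of Theorem 2

**Step 1: unique assignments.** The Valiant–Vazirani reduction [VV86] keeps an unsatisfiable formula unsatisfiable, and leaves a satisfiable one with exactly one solution with probability $\Omega(1/N)$. With affine Toeplitz hashing, computed by fast polynomial multiplication, it produces $N\log^{O(1)}N$ clauses. To contradict randomized ETH, it therefore suffices to distinguish formulas with one satisfying assignment from those with none in time $\exp(N^{1-\Omega(1)})$.

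Apply Theorem 1 with $1/(1+r)=\theta-\varepsilon/2$ and $\eta=\varepsilon/8$. Let $T$ be the number of columns of $H$, and let $K_0=\lfloor N^{1+r}\rfloor$. If $\lambda$ vanishes on $\ker H$, the formula is unsatisfiable. If $\dim\ker H$ is below any fixed constant, a sparsest vector of $\ker H$ can be found in polynomial time, and this decides the formula. Otherwise run Method 2.

If the formula has one satisfying assignment $w$, then every kernel vector with at most $K_0$ nonzero entries is a multiple of $\mathbf e=\mathbf e(w)$. Since $\lambda(\mathbf e)=1$, we get $\|B\mathbf x\|_0>K_0$ for all $\mathbf x\ne0$, and $\mathbf c=B\mathbf x^*+\mathbf e$ for some $\mathbf x^*$.

If the formula has no satisfying assignment, then every nontrivial combination of the columns of $[B\ \mathbf c]$ has more than $K_0$ nonzero entries. In either case $T>K_0$.

**Step 2: general position.** Let $C$ be a $T\times k$ matrix with $k\le n+1$ and $\|C\mathbf x\|_0>K_0$ for all $\mathbf x\ne0$. We claim that, with probability at least $0.98$, any $k$ rows of $\Gamma C$ are independent.

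A proper subspace of $\mathbb Q^k$ contains at most $T-K_0$ rows of $C$. Consider the event that, for some $j\le k$, some $j$ rows of $\Gamma$ select rows of $C$ spanning fewer than $j$ dimensions. There are at most $(T+1)^j$ possible spans, so this event has probability at most
$$\sum_{j\ge1}\big(m(T+1)e^{-\nu K_0/T}\big)^j<0.01.$$

Rado's theorem [Rad42] states that finitely many finite sets of vectors have linearly independent representatives if, for every $j$, any $j$ of the sets span at least $j$ dimensions. Outside the event above, each $k\times k$ minor of $\Gamma C$ is therefore a nonzero polynomial of degree $k$ in the random coefficients. There are at most $2^m$ minors. By the Schwartz–Zippel lemma, all are nonzero with probability at least $0.99$. This proves the claim.

Taking $C=B$ shows that $A$ is in general position. For an unsatisfiable formula, taking $C=[B\ \mathbf c]$ gives case (ii).

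**Step 3: corruptions and running time.** For a uniquely satisfiable formula, $\mathbf b=A\mathbf x^*+\Gamma\mathbf e$. Each row is corrupted with probability at most
$$\nu\|\mathbf e\|_0/T=O\big(N^{-r+\varepsilon/8}\log N\big).$$
Since $n\le T\le N^{1+r+\varepsilon/8}$, our choice of $r$ gives
$$n^{\theta-1}\ge N^{-r+3\varepsilon/8},\qquad n^{\theta-\varepsilon}\le N^{1-3\varepsilon/8}.$$
By the first inequality and Markov's inequality, case (i) holds with probability $1-o(1)$.

The reduction takes polynomial time and produces a system of the correct type with probability at least $0.9$. By the second inequality, an algorithm as in the theorem would solve the problem of Step 1 in time $\exp(O(N^{1-3\varepsilon/8}))$, contradicting randomized ETH.

Finally, an algorithm that finds $\mathbf x^*$ in case (i) distinguishes the two cases, by checking whether its output satisfies more than $n$ equations. ∎
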